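# Online Minimization of Age of Information Plus Energy With Multiple Sources and Arbitrary Packet Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider any number of sources that share a transmitter with adjustable speed. Packets have arbitrary generation times and sizes, both revealed on generation. Transmissions can be paused and resumed, and the initial ages are zero. Power is any convex superlinear function of speed, which includes peak power limits and fixed-speed links. We give a deterministic causal policy whose weighted age of information (AoI) plus energy is at most 143 times the offline optimum. The fixed-speed case answers an open question of Saurav and Vaze. For age penalties of degree at most $k\ge1$ and power functions of degree at most $\alpha\ge2$, we show that the best worst-case competitive ratio is polynomially related to $(1+k/\alpha)^\alpha$, which becomes $e^k$ for unrestricted power functions. Finally, we consider peak AoI constraints that can be met offline. If a causal policy may relax the thresholds by a factor of 54, it needs no more energy than the offline optimum, for all power functions simultaneously. For a factor $1+\epsilon$ with $0<\epsilon<1/2$, and power $s^\alpha$ with fixed $\alpha>1$, the optimal energy ratio is $\Theta(\epsilon^{1-\alpha})$.

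## I. Introduction

A controller in a vehicle or a factory often receives data from many sensors over one link. The sensors report at irregular times, and a report may be a few bytes or a whole image. The freshness of the controller's data is measured by the *age of information* (AoI) [4], the time since the newest delivered report was generated. Faster transmission lowers the AoI but costs more energy per bit. The transmitter must therefore decide which packets to send, in what order and how fast, without knowing what will be generated next.

Saurav and Vaze [1] studied this tradeoff for one source with arbitrary generation times, minimizing energy under a peak AoI constraint. For equal packet sizes and power $P(s)=s^\alpha$ at speed $s$, they showed that the best competitive ratio lies between $0.13\cdot1.07^\alpha$ and $2\cdot3^\alpha+1$. They also showed that the ratio is unbounded if packet sizes are arbitrary, under certain peak power limits, and under an average AoI constraint.

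These results suggest that steep power functions and variable packet sizes rule out worst-case guarantees. We show that the obstruction is the exact age constraint. If age is charged as a cost, a constant competitive ratio is possible for every power function, arbitrary packet sizes and any number of sources. If age is constrained, a constant relaxation of the thresholds removes the energy loss altogether.

### A. Prior Work

*a) Arbitrary packet sizes:* Besides [1], the closest work is [2], which gives a 4-competitive preemptive policy for the average AoI of one source on a fixed-speed link. It ends by asking whether a constant ratio is possible with multiple sources. The analogous classical question has a negative answer: no deterministic online algorithm is constant-competitive for weighted flow time at fixed speed [5].

*b) Other AoI models:* Guarantees for multiple sources with stochastic arrivals appear in [3], [6]. Adversarial channels are treated in [7], and a slotted model of age, distortion and energy in [8]. Speed scaling for one source that generates updates at will, with i.i.d. sizes, is studied in [9].

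*c) Speed scaling:* Energy minimization with job deadlines is studied in [10], [11]. For flow time plus energy, [12] gives a constant ratio for arbitrary power functions. In these problems every job must be completed, whereas an AoI policy also selects its workload.

We use several ideas from this literature. Setting power equal to the current holding cost comes from [12], [13]. Comparing the value of a job with the energy it needs appears in [14]. Ranking packets by benefit per bit appears in [2], and geometrically growing windows in [15]. Our price arguments are in the spirit of dual fitting [16], and our covering arguments are related to the maximal-function analysis in [11].

### B. Our Contributions

All results are for the preemptive model of Section II.

1) For weighted AoI plus energy, we give a 143-competitive index policy (Theorem 3). The constant does not depend on the number of sources, the weights, the packet sizes or the power function. This answers the question in [2].

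2) For age penalties of degree at most $k\ge1$ and power functions of degree at most $\alpha\in[2,\infty]$, define
$$\Gamma=(1+k/\alpha)^\alpha\qquad(\Gamma=e^k\text{ if }\alpha=\infty).\tag{1}$$
The best ratio that can be guaranteed over all such systems lies between $\Gamma^{1/8}/21$ and $\Gamma^C$, for an absolute constant $C$ (Theorems 1 and 4).

3) For peak AoI constraints that can be met offline, one causal policy with thresholds relaxed by a factor of 54 uses at most the offline energy, for every power function. For $P(s)=s^\alpha$, we also find the optimal dependence on a small relaxation (Theorem 5).

4) No comparable result holds for unrestricted age penalties. With $N$ sources, the ratio can be arbitrarily large even if the ages of the causal policy are divided by any factor below $N/28$ (Theorem 2).

The upper bounds rest on one observation. To keep the age small throughout a window, an offline policy must send many packets. A causal policy can wait until the window ends and send only the smallest one. It then does a fraction of the offline work, and this saving pays for its ignorance of the future.

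## II. System Model

There are $N$ sources, one transmitter and a horizon $T$. An input $\sigma$ is a finite set of packets. Each packet has a source, a generation time in $(0,T]$ and a positive size. A causal policy learns of a packet, including its size, when it is generated.

A policy assigns transmission rates to generated packets, and their sum is the speed $s(t)$. As in [2], a transmission can be paused and resumed. A packet is delivered once all its bits are sent. The AoI of source $i$ is $\Delta_i(t)=t-\mu_i(t)$, where $\mu_i(t)$ is the latest generation time among its packets delivered at or before $t$. If there is no such packet, $\mu_i(t)=0$.

**Assumption 1.** The power function $P:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous and finite near zero, with $P(0)=0$ and $P(s)/s\to\infty$ as $s\to\infty$.

Examples are $s^\alpha$ with $\alpha>1$, and $2^s-1$. A peak power limit is modeled by setting $P=\infty$ above the maximum speed. A *fixed-speed link* has $P=0$ on $[0,1]$ and $P=\infty$ elsewhere.

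Source $i$ has a nonnegative, nondecreasing age penalty $f_i$. The age cost and energy of a policy are
$$A=\sum_{i=1}^N\int_0^Tf_i(\Delta_i(t))\,dt,\qquad E=\int_0^TP(s(t))\,dt.$$
Except in Section VIII, the objective is $A+E$. Weighted AoI is the case $f_i(a)=c_ia$ with $c_i>0$.

The competitive ratio $\mathrm{CR}_\pi$ is the supremum over $\sigma$ of the cost of $\pi$ divided by the optimal offline cost. For a randomized policy we use the expected cost on an input fixed in advance. The policies we propose are deterministic and do not use $T$. Our lower bounds hold even for randomized policies that know $T$.

**Definition 1.** A penalty $f$ has *degree at most $k$* if $f(a)>0$ and $f(\beta a)\le\beta^kf(a)$ for all $a>0$ and $\beta\ge1$. A power function has *degree at most $\alpha$* if $P(\beta s)\le\beta^\alpha P(s)$ for all $s\ge0$ and $\beta\ge1$. The value $\alpha=\infty$ imposes no condition.

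In the upper bounds, $\pi^\star$ is any offline policy of finite cost, and its quantities carry a star. We say that $\pi^\star$ *serves a packet within* an interval $H$ if the packet is generated in $H$ and delivered by the end of $H$. For a set of times $U$, we write $|U|$ for its measure and $X(U)$ for the number of bits that $\pi^\star$ sends during $U$.

### A. Property of the Power Function

For $\rho>0$, let
$$z(\rho)=\max\{s\ge0:P(s)\le\rho s\}$$
be the highest speed at which a bit costs at most $\rho$ units of energy. It exists by Assumption 1 and is nondecreasing in $\rho$. Let $e(\rho)$ be the number of bits that $\pi^\star$ sends at speeds above $z(\rho)$.

**Lemma 1.** For every measurable $U$ and every $\rho>0$,
$$X(U)\le z(\rho)|U|+e(\rho).$$
Moreover, $\int_0^\infty e(\rho)\,d\rho\le E^\star$.

*Proof.* The first bound follows from the definitions. If $s^\star(t)>z(\rho)$, then $\rho<P(s^\star(t))/s^\star(t)$. Hence $\int_0^\infty s^\star(t)\mathbf 1\{s^\star(t)>z(\rho)\}\,d\rho\le P(s^\star(t))$. Integrating over $t$ gives the second bound. ∎

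## III. Limitations of a Causal Policy

We first identify what a competitive ratio must depend on.

**Theorem 1.** Let $k\ge1$ and $\alpha\in[2,\infty]$. There is a system with penalties $f_i(a)=ca^k$ and power $P(s)=s^\alpha$ (a fixed-speed link if $\alpha=\infty$) in which every causal policy has $\mathrm{CR}_\pi\ge\Gamma^{1/8}/21$.

In the construction, every source generates a large packet, and later all but one generate a tiny replacement. A causal policy cannot tell in advance which large packet is needed. The proof is in Appendix A.

**Theorem 2.** Let $1\le\kappa<N/28$ and $R>0$. On a fixed-speed link, there are nondecreasing step penalties $f_1,\dots,f_N$ for which no causal policy keeps $\sum_i\int_0^Tf_i(\Delta_i(t)/\kappa)\,dt$ within $R$ times the optimal offline age cost on every input.

The proof is in Appendix B.

## IV. An Index Policy

In Sections IV–VI, $f_i(a)=c_ia$. Our policies are built from attempts.

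**Definition 2.** An *attempt* $j$ of a source has a *collection window* $H_j$, a *sending window* $J_j$ that immediately follows it, and a *value* $v_j$. At the end of $H_j$, it selects a smallest packet that the source generated in $H_j$. If this packet has size $w_j$, the *index* of the attempt is $\rho_j=v_j/w_j$. If there is no such packet, $\rho_j=0$.

An attempt is *pending* during $J_j$ as long as it has an undelivered selected packet. It *succeeds* if that packet is delivered by the end of $J_j$. Otherwise it *fails*, as does an attempt with no packet.

**Algorithm 1 (Index policy).** Let $\theta=6/5$.

1. Each source proceeds in rounds, the first of which starts at time 0.
2. In a round of source $i$ that starts at time $r$, attempt $n\in\mathbb Z$ has collection window $(r+\theta^n,r+\theta^{n+1}]$, of length $h=\theta^n/5$. Its sending window also has length $h$, and its value is $c_ih^2$.
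3. When the sending window of a successful attempt ends, the remaining attempts of the round are cancelled and a new round starts.
4. At time $t$, let $\lambda(t)$ be the largest index of a pending attempt, over all sources. Transmit the packet of such an attempt at speed $z(\lambda(t))$. If no attempt is pending, idle and set $\lambda(t)=0$.

The sending window of attempt $n$ lies inside the collection window of attempt $n+1$, so each source has at most one pending attempt. The collection windows of a source's uncancelled attempts are disjoint. Thus only finitely many attempts select a packet, and the policy is well defined. It transmits one packet at a time.

**Theorem 3.** For weighted AoI, every power function satisfying Assumption 1 and every input, Algorithm 1 satisfies
$$A+E\le143A^\star+5E^\star.$$

**Remark 1.** On a fixed-speed link, the theorem gives $A\le143A^\star$. This holds for every horizon, so it also holds for long-run average AoI (taken as an upper limit), the objective of [2].

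To prove the theorem, we first show that failed attempts are costly for every offline policy.

## V. Properties of an Offline Policy

Let $\mathcal F$ be the set of attempts of Algorithm 1 that have failed by time $T$, and put
$$F=\sum_{j\in\mathcal F}v_j,\qquad V=\int_0^T\lambda(t)s(t)\,dt.$$
Both are finite. For $j\in\mathcal F$, let $n_j$ be the number of packets of the same source that $\pi^\star$ serves within $H_j$. A small $n_j$ forces a large offline age, and a large $n_j$ forces a large offline workload.

**Lemma 2.** $\displaystyle\sum_{j\in\mathcal F}\frac{v_j}{n_j+1}\le2A^\star$.

*Proof.* Let $j$ belong to source $i$. Cut $H_j$ at the generation times of the $n_j$ packets. In the interior of each piece, $\Delta_i^\star$ is at least the time since the piece began. There are at most $n_j+1$ pieces, so the Cauchy–Schwarz inequality gives
$$\int_{H_j}c_i\Delta_i^\star(t)\,dt\ge\frac{c_i|H_j|^2}{2(n_j+1)}=\frac{v_j}{2(n_j+1)}.$$
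Sum over the disjoint collection windows of each source. ∎

**Lemma 3.** $\displaystyle\sum_{j\in\mathcal F}n_jv_j\le2V+E^\star$.

*Proof.* Fix $\rho>0$, and let
$$S=\{j\in\mathcal F:\rho_j>\rho\},\qquad U=\bigcup_{j\in S}H_j,\qquad Q=\bigcup_{j\in S}J_j.$$
Each attempt in $S$ is pending throughout its sending window, so $\lambda>\rho$ on $Q$. Extend each component interval of $Q$ to the left by its own length. The result covers $U$, because $|H_j|=|J_j|$. Therefore $|U|\le2|\{t:\lambda(t)>\rho\}|$.

Each of the $n_j$ packets served within $H_j$ has size at least $w_j$, and no packet is counted for two attempts. By Lemma 1,
$$\sum_{j\in S}n_jw_j\le X(U)\le2z(\rho)\,|\{t:\lambda(t)>\rho\}|+e(\rho).$$
Integrate over $\rho$. The left side becomes $\sum_{j\in\mathcal F}n_jv_j$, since an attempt with no packet has $n_j=0$. The right side is at most
$$2\int_0^T\!\!\int_0^{\lambda(t)}z(\rho)\,d\rho\,dt+E^\star\le2V+E^\star,$$
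because $z(\rho)\le z(\lambda(t))=s(t)$ for $0<\rho\le\lambda(t)$. ∎

## VI. Proof of Theorem 3

### Step 1: The cost is at most $18.38F$

Consider a round of source $i$ that starts at $r<T$. Let $h$ be the collection window length of its last attempt in $\mathcal F$. All earlier attempts of the round also failed, so the round contributes
$$c_ih^2(1+\theta^{-2}+\theta^{-4}+\cdots)=\tfrac{36}{11}c_ih^2$$
to $F$. The next attempt has value $\frac{36}{25}c_ih^2$, collection window $(r+6h,r+7.2h]$ and sending window $(r+7.2h,r+8.4h]$. Either it succeeds or its sending window ends after $T$. No later attempt of the round transmits before $T$.

Attempt $j$ contributes at most $\rho_jw_j=v_j$ to $V$. Also $P(s(t))\le\lambda(t)s(t)$, by the definition of $z$. Hence
$$E\le V\le\left(1+\tfrac{11}{25}\right)F=1.44F.\tag{2}$$

The round occupies at most $8.4h$ time units of $[0,T]$. If it ends by $T$, the age at its end is at most $2.4h$. Write $h_m$ for the value of $h$ in round $m$ of source $i$, with $h_0=0$. The age cost of this source is at most
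$$c_i\sum_m\left[(2.4h_{m-1})(8.4h_m)+\tfrac12(8.4h_m)^2\right]\le55.44\,c_i\sum_mh_m^2.$$
Thus $A\le55.44\cdot\frac{11}{36}F=16.94F$, and $A+E\le18.38F$.

### Step 2: Upper bound on $F$

For every $y>0$,
$$1\le\frac{n_j+1}{2y}+\frac{y}{2(n_j+1)}.$$
Multiply by $v_j$ and sum over $\mathcal F$. Lemmas 2 and 3, together with (2), give
$$F\le\frac{3.88F+E^\star}{2y}+yA^\star.$$
Taking $y=3.88$ yields $F\le7.76A^\star+E^\star/3.88$. By Step 1, $A+E\le143A^\star+5E^\star$. ∎

## VII. General Age Penalties

We now match Theorem 1 up to the constant in the exponent.

**Theorem 4.** Suppose that all penalties have degree at most $k\ge1$ and that $P$ has degree at most $\alpha\in[2,\infty]$. There is a deterministic causal policy with competitive ratio at most $\Gamma^C$, where $\Gamma$ is defined in (1) and $C$ is an absolute constant.

Taking $k$th roots gives the following consequence.

**Corollary 1.** On a fixed-speed link, for each $k\ge1$, there is an $e^C$-competitive policy for the weighted norm $\left(\sum_ic_i\int_0^T\Delta_i(t)^k\,dt\right)^{1/k}$.

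### A. The Policy

Fix parameters $\gamma\in(0,1/4]$ and $\beta\ge1$. If $\alpha=\infty$, we require $\beta=1$ and read $\beta^\alpha$ as 1. Put
$$M=\gamma^{-2},\qquad B=(1-\gamma)^{-k},\qquad L=32B^2\gamma^{-3}.$$

**Algorithm 2 (Shared-speed policy).**

1. An attempt $j$ of source $i$ starts at a time $t_j$, with age $a_j=\Delta_i(t_j)$. It has
$$H_j=(t_j-(1-2\gamma)a_j,\,t_j],\qquad J_j=(t_j,\,t_j+\gamma a_j],\qquad v_j=\gamma a_jf_i(a_j).$$
The next attempt of the source starts at the end of $J_j$. Until the source's first delivery, the starting times are $(1+\gamma)^n$, $n\in\mathbb Z$.
2. Let $\Phi(t)$ be the sum of $f_i(a_j)$ over the $N$ attempts with $t\in J_j$. Define a base speed and a price by
$$\hat s(t)=\max\{s:P(s)\le\Phi(t)\},\qquad p(t)=\Phi(t)/\hat s(t).$$
3. Give each pending attempt $j$, of source $i$, the rate $\beta f_i(a_j)/(2p(t))$.
4. Among the pending attempts with $\rho_j\ge p(t)/L$, give one with smallest $a_j$ the additional rate $\beta\hat s(t)/2$.

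Assumption 1 gives $0<\hat s(t)<\infty$, and the total speed is at most $\beta\hat s(t)$. Every selected packet is newer than all delivered packets of its source, so there are finitely many successes. Between successes the windows grow. Hence finitely many attempts start in $[t,T]$ for each $t>0$.

We will use the implication
$$p(t)>\rho\ \Longrightarrow\ \hat s(t)\ge z(\rho).\tag{3}$$
To see it, note that convexity gives $P(s)\le\rho s$ for all $s\le z(\rho)$. If $\hat s(t)<z(\rho)$ and $\rho\hat s(t)<\Phi(t)$, a speed slightly above $\hat s(t)$ would therefore use power at most $\Phi(t)$, a contradiction.

### B. Properties of the Attempts

We consider only attempts with $t_j<T$. In this section, $V$ denotes their total value, which is finite. Let $\mathcal F$ be the set of failed attempts, excluding the last attempt of each source, and let $F$ be its total value.

**Lemma 4.** $\int_0^T\Phi(t)\,dt\le V$, $\ A+E\le(B+\beta^\alpha)V$, and $V\le2B^2F$.

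*Proof.* The first bound holds because $v_j=|J_j|f_i(a_j)$. The power is at most $\beta^\alpha\Phi(t)$. During $J_j$, the penalty of source $i$ is at most $(1+\gamma)^kf_i(a_j)\le Bf_i(a_j)$. This gives the second bound.

For the third, fix a source and follow $\Psi(a_j)$ along its attempts, where $\Psi(a)=\int_0^af_i$. This quantity tends to 0 as $t_j\to0$. After a failure the age is $(1+\gamma)a_j$, so $\Psi$ rises by at most $Bv_j$. After a success the age is at most $(1-\gamma)a_j$, so $\Psi$ falls by at least
$$\gamma a_jf_i((1-\gamma)a_j)\ge v_j/B.$$
The same estimate gives $\Psi(a_j)\ge v_j/B$ for the last attempt. By telescoping, the attempts outside $\mathcal F$ have total value at most $B^2F$. ∎

**Lemma 5.** Every time $\tau$ lies in at most $M$ collection windows of each source.

*Proof.* Put $m_j=t_j-a_j$. This is nondecreasing along the attempts of a source, and $H_j=(m_j+2\gamma a_j,t_j]$. Let $a$ be the starting age of the first attempt whose collection window contains $\tau$. Any later attempt $j$ with $\tau\in H_j$ satisfies $2\gamma a_j<\tau-m_j\le a$. Hence
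$$\gamma a\le t_j-\tau<a_j<\frac a{2\gamma}.$$
The attempt after $j$ starts at distance $t_j-\tau+\gamma a_j\ge(1+\gamma)(t_j-\tau)$ from $\tau$. So the number of windows containing $\tau$ is at most
$$2+\frac{\ln(1/(2\gamma^2))}{\ln(1+\gamma)}\le2+\frac{2/(e\gamma)}{7\gamma/8}\le\gamma^{-2},$$
where we used $\gamma\le1/4$. ∎

Fix an integer $K\ge1$ with
$$K\beta\ge32\gamma^{-3}.\tag{4}$$
Call attempt $j$ *dense* if $\pi^\star$ serves at least $K$ packets of its source within $H_j$, and *sparse* otherwise. There are finitely many dense attempts. Let $V_0$ be the total value of the sparse attempts.

**Lemma 6.** For every measurable set $U$,
$$\sum_{j\text{ dense},\ H_j\subseteq U}w_j\le\frac MKX(U).\tag{5}$$
Moreover,
$$V_0\le M\left(\frac K{1-3\gamma}\right)^{k+1}A^\star.\tag{6}$$

*Proof.* For a dense attempt, $\pi^\star$ serves $K$ packets of size at least $w_j$ within $H_j$. By Lemma 5, each packet is counted at most $M$ times. This proves (5).

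For a sparse attempt, divide $H_j$ into $K$ half-open intervals of length $h=(1-2\gamma)a_j/K$. Within at least one of them, $\pi^\star$ serves no packet of the source. During the last $\gamma h$ time units of that interval, $\Delta_i^\star\ge(1-\gamma)h\ge(1-3\gamma)a_j/K$. Thus
$$\int_{H_j}f_i(\Delta_i^\star(t))\,dt\ge\left(\frac{1-3\gamma}K\right)^{k+1}v_j.$$
Summing and applying Lemma 5 proves (6). ∎

### C. Proof of Theorem 4

Let $j\in\mathcal F$ be dense. It is pending throughout $J_j$. If $p(t)\le\rho_j/4$ on at least half of $J_j$, rule 3 alone would send at least $|J_j|f_i(a_j)/\rho_j=w_j$ of its bits, and it would succeed. So $p(t)>\rho_j/4$ on more than half of $J_j$.

We can therefore choose $Q_j\subseteq J_j$ with $|Q_j|\ge\gamma a_j/4$, and assign $j$ one of two types:

- Type I: $p(t)>L\rho_j$ on $Q_j$.
- Type II: $\rho_j/4<p(t)\le L\rho_j$ on $Q_j$.

Let $V_1$ and $V_2$ be the total values of the two types, so that $F\le V_0+V_1+V_2$.

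The interval $I_j=(t_j-(1-\gamma)a_j,\,t_j+\gamma a_j]$ has length $a_j$ and contains $H_j\cup J_j$. For a set $S$ of dense attempts in $\mathcal F$, put $U=\bigcup_{j\in S}I_j$ and $Q=\bigcup_{j\in S}Q_j$. A minimal subfamily of these intervals that covers $U$ covers each point at most twice. Summing $|I_j|\le4|Q_j|/\gamma$ over that subfamily gives
$$|U|\le8|Q|/\gamma.\tag{7}$$

**Step 1: Type I.** Fix $\rho>0$, and let $S$ consist of the type I attempts with $\rho_j>\rho$. Then $p>L\rho$ on $Q$. By (5), (7) and Lemma 1,
$$\sum_{j\in S}w_j\le\frac{8M}\gamma z(\rho)\,|\{t\le T:p(t)>L\rho\}|+Me(\rho).$$
Integrate over $\rho$. Since $L\ge1$, (3) gives $\int_0^{p(t)/L}z(\rho)\,d\rho\le\hat s(t)p(t)/L=\Phi(t)/L$. Therefore
$$V_1\le\frac{8M}{\gamma L}V+ME^\star=\frac V{4B^2}+ME^\star.\tag{8}$$

**Step 2: Type II.** Fix $\rho>0$, and let $S$ consist of the type II attempts with $\rho_j>\rho$. Let $G$ be the sum of $w_j$ over all dense attempts with $H_j\subseteq U$. Let $b(x)$ be the sum of $w_j$ over all sparse attempts with $\rho_j>x$. Then $\int_0^\infty b(x)\,dx\le V_0$.

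Take $j\in S$ and $t\in Q_j$. Attempt $j$ qualifies under rule 4, so that rule serves some attempt $j'$ with
$$a_{j'}\le a_j,\qquad\rho_{j'}\ge p(t)/L>\rho/(4L).$$
By (3), the rate is at least $\beta z(\rho/4)/2$. Since $t\in J_j\cap J_{j'}$, we have $|t_{j'}-t_j|\le\gamma a_j$, and so $H_{j'}\subseteq I_j\subseteq U$. Thus $j'$ is counted in either $G$ or $b(\rho/(4L))$. It receives at most $w_{j'}$ bits in total, so
$$\tfrac12\beta z(\rho/4)|Q|\le G+b(\rho/(4L)).$$
Combining this with (5), Lemma 1, (7) and (4), we obtain
$$G\le\frac MK\left[\frac8\gamma z(\rho/4)|Q|+e(\rho/4)\right]\le\frac{G+b(\rho/(4L))}2+Me(\rho/4).$$
Hence $\sum_{j\in S}w_j\le G\le b(\rho/(4L))+2Me(\rho/4)$. Integrating over $\rho$ gives
$$V_2\le4LV_0+8ME^\star.\tag{9}$$

**Step 3: Choice of parameters.** Lemma 4, (8) and (9) give
$$V\le\frac V2+2B^2\left(5LV_0+9ME^\star\right).$$
By (6) and Lemma 4, the competitive ratio is at most
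$$640\,(B+\beta^\alpha)\,B^4\gamma^{-5}\left(\frac K{1-3\gamma}\right)^{k+1}.\tag{10}$$

If $k\le4\alpha$, which includes $\alpha=\infty$, take $\gamma=1/4$, $\beta=1$ and $K=2048$. Then (10) is $2^{O(k)}$, while $\ln\Gamma\ge k(\ln5)/4$.

If $k>4\alpha$, take $\gamma=\alpha/k$, $\beta=32\gamma^{-3}$ and $K=1$. Both $B$ and $(1-3\gamma)^{-(k+1)}$ are $2^{O(\alpha)}$. Then (10) is $(k/\alpha)^{O(\alpha)}$, while $\Gamma\ge(k/\alpha)^\alpha$.

Both choices satisfy (4), and all implied constants are absolute. ∎

## VIII. Peak AoI Constraints

We now return to the objective of [1]. Source $i$ has a threshold $D_i>0$, and only energy is counted. We assume that the input admits an offline policy with $\Delta_i^\star(t)<D_i$ for all $i$ and $t\le T$. In this section, $\pi^\star$ is any such policy. It serves a packet of source $i$ within every interval $(\tau-D_i,\tau]\subseteq(0,T]$.

With arbitrary packet sizes, a causal policy held to the same thresholds has an unbounded ratio [1]. We therefore relax them.

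**Theorem 5.** For any number of sources and arbitrary packet sizes:

1) There is a causal policy, independent of $P$, that keeps $\Delta_i(t)<54D_i$ and satisfies $E\le E^\star$ for every power function.

2) For $0<\epsilon\le1$, there is a causal policy that keeps $\Delta_i(t)<(1+\epsilon)D_i$ and satisfies $E\le12(480/\epsilon)^{\alpha-1}E^\star$ for every $P(s)=s^\alpha$, $\alpha>1$.

3) For $0<\epsilon<1/2$ and $P(s)=s^\alpha$, every causal policy that keeps $\Delta_i(t)<(1+\epsilon)D_i$ has energy ratio at least $(2\epsilon)^{1-\alpha}$, even with one source.

Both policies pass selected packets to the same scheduler. A *job* has a size and a dyadic interval $(m2^n,(m+1)2^n]$, with $m,n\in\mathbb Z$. It is announced by the end of this interval and must be sent during the next interval of the same length.

**Lemma 7.** There is a causal scheduler that completes any finite set of jobs on time and has the following property. For each $u>0$, there is a finite family of disjoint dyadic intervals, with union $U$, such that
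$$\int(s(t)-u)^+\,dt\le Y\qquad\text{and}\qquad u|U|\le8Y.$$
Here $Y$ is the total size of the jobs whose intervals lie in a member of the family.

*Proof.* For a dyadic interval $I$, let $W(I)$ be the total size of the jobs whose intervals lie in $I$. It is known at the end of $I$. The *level* of a job with interval $I$ is the power of two $y$ with $y/2<W(I)/|I|\le y$. Serve each level separately, earliest deadline first, using rate $2y$ whenever level $y$ has an available job.

Earliest deadline first at rate $2y$ meets all deadlines if, for every $[a,d]$, the jobs whose sending windows lie in $[a,d]$ have total size at most $2y(d-a)$ [17]. The dyadic intervals of such jobs lie in $[2a-d,d]$. For jobs of level $y$, the maximal ones among these intervals are disjoint and satisfy $W(I)\le y|I|$. So the condition holds.

The levels $y\le u/4$ together use speed at most $u$. Thus $\int(s-u)^+$ is at most the total size of the jobs of higher level. Take as the family the maximal intervals of those jobs. Each satisfies $W(I)>u|I|/8$, which gives both claims. ∎

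*Proof of Theorem 5.*

**Part 1.** Let $\ell_i$ be the power of two in $[9D_i,18D_i)$. At the end of each dyadic interval of length $\ell_i$, select a smallest packet that source $i$ generated in it, and announce it as a job with that interval. The age then stays below $3\ell_i<54D_i$.

Within each such interval, $\pi^\star$ serves at least nine packets of source $i$, none smaller than the selected one. In the notation of Lemma 7,
$$9Y\le X(U)\le u|U|+\int(s^\star-u)^+\le8Y+\int(s^\star-u)^+.$$
Hence $\int(s-u)^+\le\int(s^\star-u)^+$ for all $u>0$, and by monotone convergence also for $u=0$.

Every power function is the increasing limit of maxima of zero and finitely many of its affine minorants. Each such maximum is a nonnegative combination of functions $(s-u)^+$ with $u\ge0$. Therefore $E\le E^\star$.

**Part 2.** Fix a source with threshold $D$. The *class* of a packet of size $w$ is $\lceil\log_2w\rceil$. Set $g_0=0$. Step $n$ takes place at time $g_n+D$, provided this is at most $T$.

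At step $n$, consider the packets generated in $H_n=(g_n,g_n+D]$. Select the latest one in the lowest class present, and let $g_{n+1}$ be its generation time. Announce it as a job whose dyadic interval contains $g_n+D$ and has length in $(\epsilon D/4,\epsilon D/2]$. It is delivered before $g_n+(1+\epsilon)D$, so the age stays below $(1+\epsilon)D$.

Charge the selected size to a packet of the same source that $\pi^\star$ serves within $H_n$. We claim that a packet of size $w$ and class $q$, generated at time $\tau$, is charged at most $6w$.

The steps with $\tau\in H_n$ form a range $n_0\le n\le n_1$, and all of them select a class at most $q$. If $n_0\le n\le n_1-2$, then
$$g_{n+1}<g_{n+2}\le g_{n_1}<\tau\le g_n+D.$$
So the packet selected at step $n+1$ was already available at step $n$, and was later than the packet chosen then. Its class must be strictly higher. The classes selected at steps $n_0,\dots,n_1-1$ are therefore distinct, and the total charge is at most $2\cdot2^q+2^q<6w$. This proves the claim.

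Now apply Lemma 7 to the jobs of all sources. Extend each interval $I$ of the family to the left by $4|I|/\epsilon$, and let $U'$ be the union of the extended intervals. It contains the windows $H_n$ of all jobs counted in $Y$, and $|U'|\le5|U|/\epsilon\le40Y/(\epsilon u)$. With $u'=\epsilon u/480$,
$$Y\le6X(U')\le6u'|U'|+6\int(s^\star-u')^+\le\frac Y2+6\int(s^\star-u')^+.$$
Thus $\int(s-u)^+\le12\int(s^\star-\epsilon u/480)^+$. The energy bound follows from the identity
$$s^\alpha=\alpha(\alpha-1)\int_0^\infty(s-u)^+u^{\alpha-2}\,du.$$

**Part 3.** Let $D=1$ and $1+\epsilon<T<3/2$. The first input has one packet, of size 1, generated at time $1/2$. An offline policy sends it during $[1/2,1]$, with energy $2^{\alpha-1}$.

A second input adds a packet of size $\eta$ at time $1-\delta$, where $0<\delta<1/2$. Its optimal offline energy tends to 0 as $\eta\to0$. A causal policy with a finite ratio must therefore, almost surely, send nothing before $1-\delta$. This holds for every $\delta$. On the first input, the policy must then send the whole packet during $[1,1+\epsilon]$, which costs at least $\epsilon^{1-\alpha}$. ∎

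## IX. Conclusion

We studied the AoI-energy tradeoff for many sources that share a preemptive transmitter, with arbitrary generation times and packet sizes. Weighted AoI plus energy admits a constant competitive ratio for every convex superlinear power function. For penalties of bounded degree, the best worst-case ratio is polynomially related to $(1+k/\alpha)^\alpha$. For peak AoI constraints, a constant relaxation of the thresholds fully compensates for not knowing the future.

We have not optimized the constants, and the exponent $C$ in Theorem 4 is large. Their best values remain open, as does the extension to networks with several links.

## Appendix A: Proof of Theorem 1

Put $Z=\Gamma^{1/8}/7$. The claim is trivial if $Z<1$, so assume $Z\ge1$. Let $T=3$ and $N=\lceil8\sqrt Z\rceil\le9\sqrt Z$. Choose $c$ so that $N\int_0^2ca^k\,da=1$.

Every source generates a packet of size 1 at time 1. One *special* source is chosen uniformly at random. At time 2, each other source generates a packet of size $\eta$.

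An offline policy sends the special packet during $[1,2]$ and then the small packets, all at unit speed. As $\eta\to0$, its energy tends to at most 1 and its age cost to less than 2. Fix $\eta$ so that its total cost is at most 3.

Suppose that a causal policy has expected cost at most $Z$. By Jensen's inequality, it sends at most $Z^{1/\alpha}\le\sqrt Z$ bits in expectation during $[1,2]$. If $\alpha=\infty$, it sends at most one bit. Its actions before time 2 are independent of the special source, so the special packet receives at most $1/8$ of a bit in expectation. With probability at least $1/2$, at least $3/4$ of that packet remains at time 2.

Let $y=k/\alpha$ and $\delta=1/(2\sqrt{1+y})$. On this event there are two cases.

*a) The special packet is delivered by time $2+\delta$.* This is impossible if $\alpha=\infty$, since then $\delta=1/2$. Otherwise, since $\alpha\ge2$, the energy is at least
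$$\delta\left(\frac3{4\delta}\right)^\alpha=\frac34\left(\frac32\sqrt{1+y}\right)^{\alpha-1}\ge\Gamma^{1/4}.$$

*b) It is not delivered by then.* The age cost is at least
$$\frac{(1+\delta/2)^{k+1}}N\ge\frac{e^{2k\delta/5}}N\ge\frac{\Gamma^{1/5}}{9\sqrt Z}.$$
Here we used $\ln(1+\delta/2)\ge2\delta/5$ and, for finite $\alpha$, the inequality $y/\sqrt{1+y}\ge\ln(1+y)$.

It follows that $Z\ge\Gamma^{1/5}/(18\sqrt Z)$. However,
$$Z^{3/2}=\Gamma^{3/16}/7^{3/2}<\Gamma^{1/5}/18,$$
a contradiction. Hence the expected cost exceeds $Z$ for some choice of the special source, and the competitive ratio is at least $Z/3=\Gamma^{1/8}/21$. ∎

## Appendix B: Proof of Theorem 2

**Construction.** Let $T=1$. For each source we partition $(0,1]$ into intervals called *runs*, and give each run $I$ a size $w_I>0$. Source $N$ has a single run. Given the runs of source $i$, choose their sizes so that

- $28\kappa w_I\le|I|$ for every run $I$, and
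- each size is at least $5N$ times the size of the preceding run of that source.

If $i>1$, split each run $I$ into finitely many intervals of length at most $w_I$. These are the runs of source $i-1$, and are the children of $I$. The runs thus form a tree.

Order all runs by right endpoint, breaking ties in favor of the lower-numbered source, and denote this order by $\prec$. Choose positive values $v_I$ successively so that
$$v_I|I|/2>R\sum_{I'\prec I}v_{I'}.\tag{11}$$
Set $f_i(a)=\sum_Iv_I\mathbf 1\{a>7w_I\}$, where the sum is over the runs of source $i$.

Let $\delta=\min_Iw_I/2$. Every source generates a packet at each positive multiple of $\delta$. For a run $I$, define the input $\sigma_I$ as follows. Until the end of $I$, each packet has the size of its source's current run. Afterwards, every packet has size $\delta/N$.

**Offline cost on $\sigma_I$.** If a source repeatedly sends its newest packet at rate $r$, its age is at most $2w/r+\delta$, where $w$ is its current run size. Until the end of $I$, give every source such a stream at rate $1/(2N)$. Its age during a run $I'$ is then at most $5Nw_{I'}$. In particular, its age is at most $w_{I'}$ at all times before $I'$ starts.

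Call $I$ and its ancestors the *chain*. Use the other half of the link for a second stream, serving the source of the deepest chain run that has started. While a chain run $I'$ holds this stream, its source has age at most $5w_{I'}$. Once the stream passes to a descendant, at most $w_{I'}$ time remains until $I$ ends.

After $I$ ends, send all new packets at unit speed. Ages grow by at most a further $2\delta$, and thereafter stay at most $2\delta$. Hence the threshold $7w_{I'}$ is never exceeded for a chain run $I'$. Nor is it exceeded for a run that starts at or after the end of $I$. Every other run precedes $I$ in the order $\prec$, so the offline cost is at most $\sum_{I'\prec I}v_{I'}$.

**Causal policies.** Suppose that a causal policy has the guarantee in the theorem. Run it on the input associated with the root, which agrees with each $\sigma_I$ until the end of $I$. By (11), in every run $I$, the expected time for which its source has age above $7\kappa w_I$ is less than $|I|/2$.

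Discard the first $7\kappa w_I\le|I|/4$ time units of $I$. In expectation, at least $|I|/4$ time remains during which the age is at most $7\kappa w_I$. At each such time, the newest delivered packet of the source was generated in $I$, and so has size $w_I$. One packet accounts for at most $7\kappa w_I$ of this time.

The source therefore sends at least $|I|/(28\kappa)$ bits during $I$, in expectation. Summing over all runs gives $N/(28\kappa)>1$ bits in unit time, which is impossible on a fixed-speed link. ∎
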